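# Sharp moment bounds for the derivative of a reflected diffusion with bounded time-dependent drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative, with respect to the starting point, of a nondegenerate diffusion reflected at both ends of an interval. The diffusion coefficient is fixed and of class $C^{1,1}$. The drift may depend on time and is Lipschitz in space, but only its range is prescribed. For every $p>0$ we determine the largest possible $p$-th moment of the derivative, up to a constant factor, at every starting point and every time $t\ge1$. Its exponential rate is given by a scalar Riccati equation and equals the supremum of the rates of time-independent drifts. For constant noise $\sigma$, drifts bounded by $\mu$ and an interval of length $\zeta$, the worst-case moment stays bounded as $t\to\infty$ if and only if $p\le(1-e^{-\mu\zeta/\sigma^2})^{-1}$. We also treat the Jacobian determinant of a flow with additive noise and smooth bounded drift, killed on leaving a smooth bounded domain of $\mathbb R^d$. There too, time dependence does not increase the worst-case rate.

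## 1. Introduction

Let $\mathcal I=\,]0,\zeta[$ and consider the Neumann problem

$$V_t=b(t,x)V_x+\tfrac{\sigma^2}{2}a^2(x)V_{xx}+h(t,x),\qquad V_x(t,0)=V_x(t,\zeta)=0,\qquad V(0,\cdot)=g. \tag{1.1}$$

Its solution is represented through the diffusion

$$dX^{t,x}_s=b(t-s,X_s^{t,x})\,ds+\sigma a(X_s^{t,x})\,dB_s+dL_s-dU_s,\qquad X_0^{t,x}=x, \tag{1.2}$$

where $L$ and $U$ reflect the process at $0$ and $\zeta$. The derivative $V_x$ is represented through the random weight $J^{t,x}=\partial X^{t,x}_t/\partial x$.

Two effects compete in this weight. The drift stretches it while the path is inside $\mathcal I$, and the first visit to the boundary sets it to zero. Ciccarella [5] obtains explicit pointwise bounds on $V_x$ by estimating the two effects separately. The first is controlled by a Lipschitz constant of the drift, and the second by the bounds $\mu_l\le b/a^2\le\mu_u$. We ask how the competition is decided when only the latter bounds are known: how large can the moments of $J^{t,x}$ be, and can a time-dependent drift make them grow faster than every time-independent one?

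Let $\mathcal B$ be the class of drifts with $\mu_l\le b/a^2\le\mu_u$ and an arbitrary Lipschitz constant (see Hypothesis 2.1), and set

$$M_p(t,x)=\sup_{b\in\mathcal B}\mathbb E\big[(J^{t,x})^p\big].$$

Define $R(x)=\int_0^x\frac{dz}{\sigma a(z)}$ and $\ell=R(\zeta)$. For $y=R(x)$, put

$$K(y)=\Big[\tfrac{\mu_l}{\sigma}a(x)-\tfrac\sigma2a'(x),\ \tfrac{\mu_u}{\sigma}a(x)-\tfrac\sigma2a'(x)\Big],$$

$$Q_p(z,m)=\tfrac12(z-2pm)\big(z-2(p-1)m\big),\qquad H_p(y,z)=\max_{m\in K(y)}Q_p(z,m).$$

By Lemma 3.1, there is exactly one real number $\Lambda=\Lambda(p)$ for which

$$z'=2\big(\Lambda-H_p(y,z)\big)\ \text{ on } ]0,\ell[,\qquad z(0+)=+\infty,\quad z(\ell-)=-\infty \tag{1.3}$$

has a solution. We identify $\Lambda(p)$ as the rate of $M_p$ in three steps.

1. The maximizer in $H_p$ along the solution of (1.3) is a time-independent drift with rate $\Lambda(p)$.
2. The principal eigenfunctions of this drift define a weighted $L^q$ norm. For a suitable $q$, this norm grows at rate at most $\Lambda(p)$ under every drift of $\mathcal B$.
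3. A Nash iteration with the same weight turns this into a pointwise bound that vanishes linearly at the boundary.

**Theorem 1.1.** *Assume Hypothesis 2.1 and let $p>0$. There is a constant $C$, depending only on $p,\sigma,a,\zeta,\mu_l,\mu_u$, such that for all $t>0$ and $x\in\mathcal I$,*

$$C^{-1}x(\zeta-x)\,e^{\Lambda(p)t}\ \le\ M_p(t,x)\ \le\ C\,(1+t^{-3/4})\,x(\zeta-x)\,e^{\Lambda(p)t}.$$

*The lower bound remains true if the supremum is restricted to time-independent drifts.*

The constant $C$ is not computed, although the weighted estimate behind it (Proposition 4.1) holds with constant one. When $a\equiv1$, the function $H_p$ does not depend on $y$, and $\Lambda(p)<\min H_p$ is determined by

$$\int_{\mathbb R}\frac{dz}{H_p(z)-\Lambda(p)}=\frac{2\zeta}{\sigma}. \tag{1.4}$$

**Corollary 1.2.** *Let $a\equiv1$ and $\mu_u=-\mu_l=\mu>0$. For $p\ge1$,*

$$\Lambda(p)=\frac{\xi^2-\mu^2}{2\sigma^2},\qquad\text{where}\quad \xi\coth\frac{\xi\zeta}{2\sigma^2}=(2p-1)\mu,\quad \xi^2\in\Big]-\frac{\pi^2\sigma^4}{\zeta^2},\infty\Big[.$$

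*For $p>0$, the function $M_p$ is bounded on $[1,\infty[\,\times\mathcal I$ if and only if*

$$p\le p^*:=\frac1{1-e^{-\mu\zeta/\sigma^2}}.$$

*It decays exponentially if $p<p^*$. If $p>p^*$, some time-independent drift of $\mathcal B$ has an exponentially growing $p$-th moment.*

The weight $J^{t,x}$ is the one used in pathwise Monte Carlo evaluation of $V_x$. In the setting of the corollary, its variance is bounded over all admissible drifts and all $t\ge 1$ exactly when $\mu\zeta\le\sigma^2\log2$. Theorem 1.1 also removes the spectral condition from the long-time gradient bound [5, Corollary 5.9], see Corollary 4.3.

The comparison with time-independent drifts holds in every dimension. Let $\mathcal O\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. For $\mu>0$, let $\mathcal B_{\mathcal O}$ be the class of $C^\infty$ vector fields on $\mathbb R_+\times\overline{\mathcal O}$ with $|b|\le\mu$. Let $dX_s=b(t-s,X_s)ds+dB_s$ with $X_0=x$, and let $\tau$ be the exit time from $\mathcal O$. By Liouville's formula, the Jacobian determinant of the killed flow is

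$$J^{t,x}=\exp\Big(\int_0^t\operatorname{div}b(t-s,X_s)\,ds\Big)1_{\{\tau>t\}}.$$

For a time-independent $\beta\in\mathcal B_{\mathcal O}$, let $\lambda_p(\beta)$ be the Dirichlet eigenvalue of $\frac12\Delta+\beta\cdot\nabla+p\operatorname{div}\beta$ that has a positive eigenfunction.

**Theorem 1.3.** *For $p>0$, the number $\Lambda_{\mathcal O}=\sup_\beta\lambda_p(\beta)$ is finite, and there is $C=C(p,\mu,\mathcal O)$ such that*

$$e^{\Lambda_{\mathcal O}t}\le\sup_{b\in\mathcal B_{\mathcal O}}\ \sup_{x\in\mathcal O}\ \mathbb E\big[(J^{t,x})^p\big]\le Ce^{\Lambda_{\mathcal O}t},\qquad t\ge0.$$

Moment bounds that involve only the size of the drift go back to an estimate of Davie [6]. Mohammed, Nilssen and Proske [15] used it for flows in $\mathbb R^d$ with bounded drift. Rezakhanlou [16] proved a bound of the form $C_0^p\exp(C_1p^2\mu^2t/\sigma^2)$ for $p\geq 1$, and Galeati and Ling [8] treat Jacobian determinants for singular drifts. These results do not identify the exponential rate, which is what decides between growth and decay in a bounded domain. For pathwise derivatives of reflected diffusions, see [7] and [5]. For the moment exponents of a fixed flow, see [4].

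A second group of results concerns principal eigenvalues. Hamel, Nadirashvili and Russ [10] optimize the Dirichlet eigenvalue of the Laplacian with a bounded time-independent drift. This corresponds to $p=0$ and, by duality, to $p=1$. In these two cases the maximum principle also covers time-dependent drifts, and we claim no novelty for the rate. For any other $p$, the derivative of the drift appears in both the operator and its adjoint, so this comparison argument is unavailable. Symmetrization results for equations with first-order terms are given in [1]. For a time-dependent potential, averaging in time is known to bound the growth rate from below [14], whereas we need a bound from above.

Our proofs borrow the weight of the general relative entropy method [13], the $L^q$ energy estimates for operators with lower-order terms [17], and the iteration of Nash and Moser (see [3]). The product of a forward and a backward solution, used in Section 5, also serves as a weight in [12]. To our knowledge, the sharp rates for time-dependent drifts with $p\ne1$, and the threshold $p^*$, are new.

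Section 2 fixes the hypotheses and the equation satisfied by the moments. Section 3 constructs the extremal drift and proves the lower bound. Section 4 proves Theorem 1.1 and its corollaries, and Section 5 proves Theorem 1.3.

## 2. Hypotheses and Feynman–Kac formula

**Hypothesis 2.1.** We are given $\sigma>0$, real numbers $\mu_l\le\mu_u$, and a positive function $a\in C^1(\bar{\mathcal I})$ with Lipschitz derivative. The class $\mathcal B$ consists of the Borel functions $b:\mathbb R_+\times\bar{\mathcal I}\to\mathbb R$ such that

1. $b$ is Lipschitz in $x$, uniformly in $t$, with a constant that may depend on $b$;
2. $\mu_l\le b(t,x)/a^2(x)\le\mu_u$ for all $t,x$.

Equation (1.2) then has a unique strong solution [18]. As in [5], the process $Y=R(X)$ is reflected in $[0,\ell]$, has unit noise, and has drift $D(t-s,Y_s)$, where

$$D(t,R(x))=\frac{b(t,x)}{\sigma a(x)}-\frac\sigma2a'(x).$$

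As $b$ ranges over $\mathcal B$, the function $D$ ranges over all Borel functions that are Lipschitz in $y$, uniformly in $t$, and satisfy $D(t,y)\in K(y)$. Let $\tau$ be the first hitting time of the boundary, with $\tau=\infty$ if there is none in $[0,t]$.

The next formula is essentially [5, Theorem 4.1], which follows [7]. The Appendix gives a proof under Hypothesis 2.1.

**Lemma 2.2.** *For $t>0$ and $x\in\mathcal I$, the derivative $J^{t,x}$ exists almost surely, and*

$$J^{t,x}=\frac{a(X_t^{t,x})}{a(x)}\exp\Big(\int_0^tD_y(t-s,Y_s)\,ds\Big)1_{\{\tau>t\}}.$$

*The difference quotients of $x\mapsto X_t^{t,x}$ are bounded by $Ce^{ct}$, with deterministic constants depending on $b$.*

From now on $p>0$ is fixed, and we set

$$\kappa=\max\{2p(p-1),0\},\qquad q=\begin{cases}1/p,&p\le1,\\ 2-1/p,&p\ge1.\end{cases} \tag{2.1}$$

We use vector notation so that the formulas also apply in Section 5. Let $A_Du=\frac12\Delta u+D\cdot\nabla u+p(\operatorname{div}D)u$. Its bilinear form on $H^1_0$ is

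$$\begin{aligned}\mathcal A_D(u,v)&=\int\Big[-\tfrac12\nabla u\cdot\nabla v-(p-1)vD\cdot\nabla u-puD\cdot\nabla v\Big]\\&=\int\Big[-\tfrac12(\nabla u+2pDu)\cdot\big(\nabla v+2(p-1)Dv\big)+2p(p-1)|D|^2uv\Big].\end{aligned} \tag{2.2}$$

This form makes sense for any bounded measurable $D$.

**Proposition 2.3.** *Let $\phi\in W^{2,\infty}(0,\ell)$ vanish at both endpoints. The problem*

$$u_t=A_{D(t)}u,\qquad u(t,0)=u(t,\ell)=0,\qquad u(0,\cdot)=\phi \tag{2.3}$$

*has a unique solution with $u_t,u_{yy}\in L^r$ on bounded time intervals for all $r<\infty$. The functions $u,u_y$ are continuous up to the boundary, and*

$$u(t,y)=\mathbb E_y\Big[\phi(Y_t)\exp\Big(p\int_0^tD_y(t-s,Y_s)\,ds\Big)1_{\{\tau>t\}}\Big]. \tag{2.4}$$

*Proof.* The coefficients $D$ and $D_y$ are bounded. Existence, uniqueness and regularity therefore follow from [11, Chapter IV, Theorem 9.1] and the parabolic Sobolev embedding. Formula (2.4) follows from the Itô–Krylov formula applied to $u(t-s,Y_s)\exp(p\int_0^sD_y)$ up to time $t\wedge\tau$. ∎

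The following identity compares an arbitrary drift $D$ with a reference drift $\beta$.

**Lemma 2.4.** *On a bounded interval or a smooth bounded domain, let $\beta,D,F$ be bounded and measurable. Let $\bar u,\bar v$ be Lipschitz, positive inside and zero on the boundary, and suppose that for all $\phi\in H_0^1$,*

$$\mathcal A_\beta(\bar u,\phi)=\int(\lambda-F)\bar u\phi,\qquad\mathcal A_\beta(\phi,\bar v)=\int(\lambda-F)\phi\bar v. \tag{2.5}$$

*Put $\rho=\bar u\bar v$, $\delta=D-\beta$, and*

$$G=-(p-1)\nabla\log\bar u-p\nabla\log\bar v,\qquad\omega=\beta+\tfrac12\nabla\log(\bar u/\bar v).$$

*Then, for $f,\varphi\in H^1$, we have $\int\rho\,\omega\cdot\nabla f=0$ and*

$$\mathcal A_D(\bar uf,\bar v\varphi)=\int\rho\Big[(\lambda-F+G\cdot\delta)f\varphi-\tfrac12\nabla f\cdot\nabla\varphi+\varphi\big(\omega-(p-1)\delta\big)\cdot\nabla f-pf\,\delta\cdot\nabla\varphi\Big]. \tag{2.6}$$

*Proof.* Since $\rho G$ and $\rho\omega$ are bounded, we may assume by density that $f,\varphi$ are Lipschitz. The first line of (2.2) gives

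$$\mathcal A_\beta(\bar uf,\bar v\varphi)-\mathcal A_\beta(\bar u,\bar vf\varphi)=\int\rho\,\nabla f\cdot\big(\varphi\omega-\tfrac12\nabla\varphi\big).$$

Together with the first equation of (2.5), this is (2.6) for $D=\beta$. Taking $\varphi=1$ and using the second equation gives $\int\rho\,\omega\cdot\nabla f=0$. Finally,

$$(\mathcal A_D-\mathcal A_\beta)(\bar uf,\bar v\varphi)=\int\rho\,\delta\cdot\big[Gf\varphi-(p-1)\varphi\nabla f-pf\nabla\varphi\big].\qquad∎$$

## 3. A Riccati equation for the extremal drift

The first two lemmas hold for any family of compact intervals $K(y)$ with continuous endpoints.

**Lemma 3.1.** *There is exactly one $\Lambda\in\mathbb R$ for which (1.3) has a solution.*

*Proof.* We use the Prüfer substitution $z=\cot\theta$. With $\lambda$ in place of $\Lambda$, the equation becomes

$$\theta'=\max_{m\in K(y)}(\cos\theta-2pm\sin\theta)\big(\cos\theta-2(p-1)m\sin\theta\big)-2\lambda\sin^2\theta. \tag{3.1}$$

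The right-hand side is Lipschitz in $\theta$ and equals $1$ on $\pi\mathbb Z$. Hence the solution $\theta_\lambda$ with $\theta_\lambda(0)=0$ crosses multiples of $\pi$ only upwards, and (1.3) is equivalent to $\theta_\lambda(\ell)=\pi$. By comparison, $\lambda\mapsto\theta_\lambda(\ell)$ is continuous and strictly decreasing.

For large $\lambda$, the right-hand side is negative at $\theta=\pi/2$, so $\theta_\lambda(\ell)<\pi/2$. For every $\lambda$, it is at least $\frac12\cos^2\theta-(C+2\lambda)\sin^2\theta$. Thus the distance needed to reach $\pi$ tends to $0$ as $\lambda\to-\infty$. The intermediate value theorem concludes the proof. ∎

Let $z$ solve (1.3), and let $\beta(y)\in K(y)$ be the smallest maximizer of $Q_p(z(y),\cdot)$. This is a Borel function, possibly discontinuous. Let $w\in W^{2,\infty}(0,\ell)$ solve

$$w''=2(2p-1)\beta w'+\big(2\Lambda-4p(p-1)\beta^2\big)w,\qquad w(0)=0,\quad w'(0)=1, \tag{3.2}$$

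and define

$$\bar u(y)=w(y)e^{-2p\int_0^y\beta},\qquad\bar v(y)=w(y)e^{-2(p-1)\int_0^y\beta}.$$

**Lemma 3.2.** *The following holds.*

1. *The quotients of $\bar u$ and $\bar v$ by $y(\ell-y)$ are Lipschitz and bounded away from zero.*
2. *The equations (2.5) hold with $\lambda=\Lambda$ and $F=0$. Moreover, $\omega=0$.*
3. *If $D(y)\in K(y)$ and $\delta=D-\beta$, then $G\delta\le-\kappa\delta^2$.*

*Proof.* *Item (1).* The angle of $w$, defined by $\cot\theta=w'/w$, solves (3.1) with $\lambda=\Lambda$ and with the maximum replaced by the value at $m=\beta(y)$. By the choice of $\beta$, so does $\theta_\Lambda$, and the two angles coincide. Hence $w'/w=z$, and $w$ is positive on $]0,\ell[$ with simple zeros at both endpoints. Since $w'$ is Lipschitz, the claim follows.

*Item (2).* We have

$$\bar u'/\bar u=z-2p\beta,\qquad\bar v'/\bar v=z-2(p-1)\beta, \tag{3.3}$$

which gives $\omega=0$. The function $\frac12\bar u'+p\beta\bar u=\frac12z\bar u=\frac12w'e^{-2p\int_0^y\beta}$ is Lipschitz, and

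$$\big(\tfrac12z\bar u\big)'-(p-1)\beta\bar u'=\big(\tfrac12z'+Q_p(z,\beta)\big)\bar u=\Lambda\bar u. \tag{3.4}$$

This is the first equation of (2.5). The second follows by exchanging $p$ and $p-1$.

*Item (3).* By (3.3),

$$G=-(2p-1)z+4p(p-1)\beta=\partial_mQ_p(z,\beta).$$

If $p\ge1$, maximality of $\beta$ gives $0\ge Q_p(z,D)-Q_p(z,\beta)=G\delta+\kappa\delta^2$. If $p<1$, the first-order condition at a maximum over an interval gives $G\delta\le0$. ∎

**Proposition 3.3.** *There are time-independent drifts $b_n\in\mathcal B$, numbers $\lambda_n\to\Lambda$, and functions $\bar u_n$, positive on $]0,\ell[$ and converging uniformly to $\bar u$, such that under $b_n$,*

$$\mathbb E\big[(J^{t,x})^p\big]\ge\Big(\frac{\min a}{\max a}\Big)^p\,\frac{\bar u_n(R(x))}{\max\bar u_n}\,e^{\lambda_nt}.$$

*Proof.* Mollify $\beta$ and truncate the result at the endpoints of $K(y)$, which are Lipschitz in $y$. This gives Lipschitz functions $\beta_n(y)\in K(y)$ with $\beta_n\to\beta$ in $L^1$. Let $b_n\in\mathcal B$ be the corresponding drifts. Apply Lemmas 3.1 and 3.2 with $K(y)$ replaced by $\{\beta_n(y)\}$, and call the results $\lambda_n$ and $\bar u_n$.

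By Gronwall's lemma, for each $\lambda$ the terminal angle for $\beta_n$ converges to the terminal angle for $\beta$. The latter is strictly decreasing in $\lambda$ and equals $\pi$ at $\lambda=\Lambda$. Therefore $\lambda_n\to\Lambda$. Gronwall's lemma applied to (3.2) then gives $\bar u_n\to\bar u$ uniformly.

Since $\beta_n$ is Lipschitz, $\bar u_n\in W^{2,\infty}$, and $e^{\lambda_nt}\bar u_n$ solves (2.3) with $D=\beta_n$. The inequality follows from (2.4) and Lemma 2.2. ∎

## 4. Pointwise bound on the moments

Fix $b\in\mathcal B$ and $\phi\in C_c^\infty(]0,\ell[)$ with $0\le\phi\le1$. Let $u\ge0$ solve (2.3), and put

$$f(t,y)=e^{-\Lambda t}\,\frac{u(t,y)}{\bar u(y)}.$$

In this section, $\|\cdot\|_r$ is the norm of $L^r(\rho\,dy)$, where $\rho=\bar u\bar v$. Constants depend only on the data listed in Theorem 1.1.

**Proposition 4.1.** *For every $b\in\mathcal B$, and with $q$ given by (2.1), the function $t\mapsto\|f(t)\|_q$ is nonincreasing.*

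*Proof.* By Proposition 2.3 and Item (1) of Lemma 3.2, $f$ is bounded and continuous on bounded time intervals. By Hardy's inequality, $f\in L^2(0,T;H^1)$. Also, $\rho f_t=\bar v\,\partial_t(e^{-\Lambda t}u)\in L^2$.

We may therefore test (2.3) with $\bar v\varphi$, for $\varphi\in H^1$. Lemma 2.4 gives, for almost every $t$,

$$\int\rho f_t\varphi=\int\rho\Big[G\delta f\varphi-\tfrac12f_y\varphi_y-(p-1)\delta\varphi f_y-p\delta f\varphi_y\Big],$$

where $\delta=D(t,\cdot)-\beta$. Take $\varphi=f^{r-1}$ and use Item (3) of Lemma 3.2:

$$\frac1r\frac d{dt}\int\rho f^r\le-\int\rho\Big[\frac{r-1}2f^{r-2}f_y^2+(pr-1)\delta f^{r-1}f_y+\kappa\delta^2f^r\Big]. \tag{4.1}$$

This is justified for $r\ge2$, and for $r=1$ with the first term omitted. For $1<r<2$, take $\varphi=(f+\varepsilon)^{r-1}$ instead. Then (4.1) holds with $f+\varepsilon$ in place of $f$, up to an error whose integral over $[0,T]$ is $O(\varepsilon^{r-1})$.

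Now choose $r=q$. If $p\le1$, then $pq=1$ and the bracket in (4.1) is nonnegative. If $p>1$, then $q-1=(p-1)/p$ and $pq-1=2(p-1)$, so the bracket equals

$$\frac{p-1}{2p}\,f^{q-2}\,(f_y+2p\delta f)^2\ge0.$$

Integrate in time and, where needed, let $\varepsilon\downarrow0$. ∎

**Lemma 4.2.** *We have $\|f(t)\|_2\le e^{Ct}\|f(0)\|_2$. Moreover, for $j\in\{1,2\}$ and $0<\eta\le\min\{1,t\}$,*

$$\|f(t)\|_\infty\le C\eta^{-3/(2j)}\sup_{t-\eta\le s\le t}\|f(s)\|_j. \tag{4.2}$$

*Proof.* The weight $\rho$ is comparable to $\sin^2(\pi y/\ell)$. The Sobolev inequality on the three-dimensional sphere, applied to functions of the polar angle, thus gives $\|\psi\|_6^2\le C(\|\psi_y\|_2^2+\|\psi\|_2^2)$.

Let $r\ge2$ and $\psi=f^{r/2}$. Since $|\delta|$ is at most the length of $K(y)$, inequality (4.1) yields

$$\frac d{dt}\|\psi\|_2^2\le-\|\psi_y\|_2^2+Cr\|\psi\|_2\|\psi_y\|_2\le-c\|\psi\|_6^2+C_1r^2\|\psi\|_2^2,$$

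with constants independent of $r$. The case $r=2$ proves the first assertion.

By Hölder's inequality, $\|\psi\|_6^2\ge\|\psi\|_2^{10/3}\|\psi\|_1^{-4/3}$. Consider a time interval $[s_0,s_0+\varepsilon]$ with $\varepsilon\le r^{-2}$, and let $\Sigma$ be the supremum of $\|\psi\|_1$ on it. The function $E(s)=e^{-C_1r^2(s-s_0)}\|\psi(s)\|_2^2$ satisfies $E'\le-c\Sigma^{-4/3}E^{5/3}$. Hence $E(s_0+\varepsilon)\le C\varepsilon^{-3/2}\Sigma^2$, and so

$$\|f(s_0+\varepsilon)\|_r\le(C\varepsilon^{-3/2})^{1/r}\sup_{[s_0,s_0+\varepsilon]}\|f\|_{r/2}.$$

Iterate this with $r=2^n$ and $\varepsilon=4^{-n}\eta$, for $n\ge j$. The time steps sum to less than $\eta$. The product of the constants is

$$\prod_{n\ge j}(C8^n\eta^{-3/2})^{2^{-n}}\le C'\eta^{-3/(2j)},$$

which proves (4.2). ∎

*Proof of Theorem 1.1.* By Lemma 3.2, $\bar u(R(x))$ is comparable to $x(\zeta-x)$. The lower bound follows by letting $n\to\infty$ in Proposition 3.3.

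For the upper bound, note that $\|f(0)\|_2^2\le\int\bar v/\bar u\le C$. Lemma 4.2 with $j=2$ and $\eta=t/2$ gives $\|f(t)\|_\infty\le Ct^{-3/4}$ for $0<t\le2$. For $s\ge1$, Proposition 4.1 then gives

$$\|f(s)\|_1\le C\|f(s)\|_q\le C\|f(1)\|_q\le C.$$

Lemma 4.2 with $j=1$ and $\eta=1$ now gives $\|f(t)\|_\infty\le C$ for $t\ge2$. Altogether,

$$u(t,y)\le C(1+t^{-3/4})e^{\Lambda t}\bar u(y),$$

with $C$ independent of $b$ and $\phi$. Let $\phi\uparrow1$ in (2.4) and apply Lemma 2.2. ∎

*Proof of Corollary 1.2.* Formula (1.4) follows from (1.3) by separation of variables. Put $m=\mu/\sigma$. For $p\ge1$, the function $Q_p$ is convex in its second argument, so

$$H_p(z)=\tfrac12\big(|z|+(2p-1)m\big)^2-\tfrac12m^2.$$

With $k^2=m^2+2\Lambda(p)$, equation (1.4) becomes

$$\int_{(2p-1)m}^\infty\frac{dr}{r^2-k^2}=\frac\ell2.$$

This means $k\coth(k\ell/2)=(2p-1)m$ with $k^2>-\pi^2/\ell^2$, which is the stated formula with $\xi=\sigma k$.

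The function $k\coth(k\ell/2)$ is strictly increasing in $k^2$ on this range. Hence $\Lambda(p)$ has the sign of $2p-1-\coth(m\ell/2)=2(p-p^*)$. Theorem 1.1 and Proposition 3.3 give the assertions for $p\ge1$. For $p<1$, use $M_p\le M_1^p$ and $p^*>1$. ∎

In this setting, the extremal drift for $p\ge1$ is $\mu\operatorname{sgn}(x-\zeta/2)$, which pushes paths away from the midpoint. It is approximated by drifts of $\mathcal B$ as in Proposition 3.3.

We return to general $a,\mu_l,\mu_u$.

**Corollary 4.3.** *Under Hypothesis 2.1, $\Lambda(1)<0$. Let $b\in\mathcal B$, and let $V\in C^{1,2}(\mathbb R_+\times\bar{\mathcal I})$ solve (1.1). Suppose that $g$ and $h(t,\cdot)$ are Lipschitz with constants $c_g$ and $c_h$, for all $t$. Then, for $t>0$ and with $C$ independent of $b,g,h$,*

$$|V_x(t,x)|\le Cx(\zeta-x)\Big(c_h+c_g(1+t^{-3/4})e^{\Lambda(1)t}\Big).$$

*Proof.* For $p=1$, equation (3.4) reads $(z\bar u)'=2\Lambda\bar u$. The function $z\bar u$ is positive at $0$ and negative at $\ell$, so $\Lambda(1)<0$. Itô's formula gives

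$$V(t,x)=\mathbb E\,g(X^{t,x}_t)+\mathbb E\int_0^th(t-s,X_s^{t,x})\,ds.$$

The class $\mathcal B$ is invariant under time shifts. Lemma 2.2 and dominated convergence therefore give $|V_x(t,x)|\le c_gM_1(t,x)+c_h\int_0^tM_1(s,x)\,ds$. Now apply Theorem 1.1. ∎

The rate $|\Lambda(1)|$ can be made arbitrarily small by allowing large drifts. The rates of the fractional moments cannot.

**Corollary 4.4.** *Under Hypothesis 2.1, for $0<p<1$ and all $\mu_l\le\mu_u$,*

$$\Lambda(p)\le-2p(1-p)\pi^2/\ell^2.$$

*Proof.* Maximizing $Q_p$ over all real $m$ gives $H_p\le z^2/(8p(1-p))$. Thus $-z'\le z^2/(4p(1-p))-2\Lambda$. Since $z$ passes from $+\infty$ to $-\infty$, we must have $\Lambda<0$ and

$$\ell\ge\int_{\mathbb R}\frac{dz}{z^2/(4p(1-p))-2\Lambda}=\pi\sqrt{\frac{2p(1-p)}{-\Lambda}}.\qquad∎$$

## 5. The Jacobian in higher dimension

We no longer have a Riccati equation to produce an extremal drift. Instead, we average the given drift in time. Its fluctuations leave an additional potential, which the next lemma reproduces by oscillations in space.

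Let $\beta$ be smooth and time-independent with $|\beta|\le\mu$, and let $F$ be smooth with $0\le F\le\kappa\mu^2$. The principal eigenvalue $\lambda$ of $A_\beta+F$ satisfies

$$|\lambda|\le C(p,\mu,\mathcal O). \tag{5.1}$$

For the upper bound, test the equation for the eigenfunction $\bar u$ with $\bar u$. For the lower bound, test it with $\phi^2/\bar u$, for a fixed nonzero $\phi\in C_c^\infty(\mathcal O)$. In both cases Young's inequality absorbs the terms that are linear in $\nabla\bar u$. In particular, $\Lambda_{\mathcal O}$ is finite.

**Lemma 5.1.** *For such a field $\beta$, the principal eigenvalue of $A_\beta+\kappa(\mu^2-|\beta|^2)$ is at most $\Lambda_{\mathcal O}$.*

*Proof.* We may assume $p>1$, since otherwise $\kappa=0$. Extend $\beta$ to a Lipschitz field on $\mathbb R^d$ with $|\beta|\le\mu$, and set

$$\chi_n(x)=\min_{y\in n^{-2}\mathbb Z^d}\Big[\big(\mu+\tfrac1n\big)|x-y|-\beta(y)\cdot(x-y)\Big].$$

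The bracket lies between $|x-y|/n$ and $(2\mu+1)|x-y|$. Therefore $0\le\chi_n\le Cn^{-2}$, and every minimizer satisfies $|x-y|\le C/n$. At almost every $x$, some minimizer $y$ satisfies $|\nabla\chi_n(x)+\beta(y)|=\mu+1/n$. Hence $|\beta+\nabla\chi_n|\to\mu$ in $L^\infty$.

Project $\beta+\nabla\chi_n$ onto the ball of radius $\mu$ and mollify. This gives smooth fields $b_n$ with $|b_n|\le\mu$ such that

$$\beta_n:=b_n-\nabla\chi_n\to\beta\quad\text{and}\quad|b_n|\to\mu,$$

boundedly and in $L^2(\mathcal O)$.

Let $u_n>0$ be the principal eigenfunction of $A_{b_n}$, and put $\tilde u_n=e^{2p\chi_n}u_n$, normalized in $L^2$. Test its equation with $e^{-2(p-1)\chi_n}\phi$, for $\phi\in H^1_0$. The second line of (2.2) gives

$$\int e^{-(4p-2)\chi_n}\Big[-\tfrac12(\nabla\tilde u_n+2p\beta_n\tilde u_n)\cdot\big(\nabla\phi+2(p-1)\beta_n\phi\big)+\big(\kappa|b_n|^2-\lambda_p(b_n)\big)\tilde u_n\phi\Big]=0.$$

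Taking $\phi=\tilde u_n$ and using (5.1) shows that $(\tilde u_n)$ is bounded in $H_0^1$. Along a subsequence, $\tilde u_n\to\tilde u$ weakly in $H^1_0$ and strongly in $L^2$, and $\lambda_p(b_n)\to\lambda\le\Lambda_{\mathcal O}$. Passing to the limit,

$$\mathcal A_\beta(\tilde u,\phi)+\int\kappa(\mu^2-|\beta|^2)\tilde u\phi=\lambda\int\tilde u\phi.$$

Since $\tilde u$ is nonnegative and nonzero, $\lambda$ is the principal eigenvalue. ∎

**Proposition 5.2.** *Let $0\le\phi\in C_c^\infty(\mathcal O)$ be nonzero. There is $C_\phi$ such that, for all $b\in\mathcal B_{\mathcal O}$ and $T>0$, the Dirichlet solution of $u_t=A_{b(t)}u$ with $u(0)=\phi$ satisfies*

$$\int\phi\,u(T)\le C_\phi e^{\Lambda_{\mathcal O}T}.$$

*Proof.* *Step 1: the averaged drift.* Let $v$ be the Dirichlet solution of $-v_t=A^*_{b(t)}v$ with $v(T)=\phi$. Then $Z=\int uv$ does not depend on $t$ and equals $\int\phi\,u(T)$.

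Both $u$ and $v$ are smooth on $[0,T]\times\overline{\mathcal O}$, and so are their quotients by a smooth defining function of $\mathcal O$. By the strong maximum principle and Hopf's lemma, these quotients are positive on $\overline{\mathcal O}$ for $0<t<T$. Consequently

$$\beta(x)=\frac{\int_0^Tuv\,b\,dt}{\int_0^Tuv\,dt}$$

is smooth on $\overline{\mathcal O}$, and $|\beta|\le\mu$. Put $\delta=b-\beta$ and $F=\kappa(\mu^2-|\beta|^2)$. At each $x$,

$$\int_0^Tuv\,\delta\,dt=0,\qquad\int_0^Tuv\,\big(\kappa|\delta|^2-F\big)\,dt=\kappa\int_0^Tuv\,\big(|b|^2-\mu^2\big)\,dt\le0. \tag{5.2}$$

Let $\lambda$ be the principal eigenvalue of $A_\beta+F$. Let $\bar u,\bar v$ be the principal eigenfunctions of this operator and of its adjoint, normalized to equal $1$ at a fixed point of $\mathcal O$. We use the notation of Lemma 2.4.

*Step 2: an entropy inequality.* Put $f=u/\bar u$, $f^*=v/\bar v$ and $\gamma=1/q$, and define

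$$\psi=(1-\gamma)\log f-\gamma\log f^*,\qquad\mathcal E(t)=\int uv\,\psi.$$

The function $\mathcal E$ is continuous on $[0,T]$, because $s\log s$ is continuous at $0$. For $0<t<T$, the functions $f,f^*$ are smooth and positive on $\overline{\mathcal O}$, and

$$\mathcal E'=\mathcal A_b(u,v)+\mathcal A_b(u,v\psi)-\mathcal A_b(u\psi,v).$$

Write $P=\nabla\log f$ and $P^*=\nabla\log f^*$. By (2.6),

$$\mathcal A_b(u,v)=\int uv\Big[\lambda-F+G\cdot\delta-\tfrac12P\cdot P^*+\big(\omega-(p-1)\delta\big)\cdot P-p\delta\cdot P^*\Big],$$

$$\mathcal A_b(u,v\psi)-\mathcal A_b(u\psi,v)=\int uv\,\big((1-\gamma)P-\gamma P^*\big)\cdot\Big[\tfrac12(P^*-P)-\omega-\delta\Big].$$

The terms containing $\omega$ add up to $\gamma\int\rho\,\omega\cdot\nabla(ff^*)$, which vanishes by Lemma 2.4. What remains is

$$\mathcal E'=\int uv\Big[\lambda-F+G\cdot\delta-\frac{1-\gamma}2|P|^2-\frac\gamma2|P^*|^2-(p-\gamma)\,\delta\cdot(P+P^*)\Big].$$

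If $p\le1$, then $\gamma=p$ and the last three terms have a nonpositive sum. If $p>1$, then $\gamma=p/(2p-1)$, and Young's inequality bounds their sum by

$$\frac{(p-\gamma)^2}{2\gamma(1-\gamma)}|\delta|^2=\kappa|\delta|^2.$$

Since $G$ does not depend on time, (5.2) yields

$$\mathcal E(T)-\mathcal E(0)\le\lambda TZ. \tag{5.3}$$

*Step 3: the endpoint terms.* Let $q'$ be the conjugate exponent of $q$, and take norms with respect to $\rho\,dx$. We have $\psi=\gamma\log(f^{q-1}/f^*)$ and, if $q>1$, also $-\psi=(1-\gamma)\log((f^*)^{q'-1}/f)$. Jensen's inequality for the probability density $uv/Z$ gives

$$\frac{\mathcal E(0)}Z\le\log\|f(0)\|_q-\gamma\log Z,\qquad-\frac{\mathcal E(T)}Z\le\log\|f^*(T)\|_{q'}-(1-\gamma)\log Z.$$

For $q=1$, the second inequality is immediate from $-\psi=\log f^*$. Adding the two and using (5.3), we obtain

$$Z\le e^{\lambda T}\,\|\phi/\bar u\|_q\,\|\phi/\bar v\|_{q'}.$$

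By (2.2) and (5.1), $\bar u$ and $\bar v$ solve divergence-form equations whose coefficients are bounded in terms of $p,\mu,\mathcal O$. Harnack's inequality [9, Corollary 8.21] bounds them above and below on the support of $\phi$, uniformly in $b$ and $T$. Finally, $\lambda\le\Lambda_{\mathcal O}$ by Lemma 5.1. ∎

*Proof of Theorem 1.3.* Let $\beta$ be time-independent with principal eigenfunction $\bar u$. The Feynman–Kac formula gives $e^{\lambda_p(\beta)t}\bar u(x)=\mathbb E[(J^{t,x})^p\,\bar u(X_t)]$. Evaluating at a maximum point of $\bar u$ and taking the supremum over $\beta$ proves the lower bound.

Let $\mathcal G_b(t,x;s,y)$ be the Dirichlet Green function of $\partial_t-A_b$, so that $\mathbb E[(J^{t,x})^p]=\int\mathcal G_b(t,x;0,y)\,dy$. In divergence form,

$$A_bu=\operatorname{div}\big(\tfrac12\nabla u+pbu\big)-(p-1)b\cdot\nabla u.$$

Aronson's estimate [2] therefore gives

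$$\mathcal G_b(t,x;s,y)\le C_0(t-s)^{-d/2}\exp\Big(-\frac{|x-y|^2}{C_0(t-s)}\Big),\qquad0<t-s\le2, \tag{5.4}$$

with $C_0$ independent of $b\in\mathcal B_{\mathcal O}$. Put $N(T)=\sup_b\iint\mathcal G_b(T,x;0,y)\,dx\,dy$. The Chapman–Kolmogorov equation, (5.4) and invariance of the class under time shifts give

$$\mathcal G_b(T+2,x;0,y)\le C_0^2N(T). \tag{5.5}$$

Choose a nonzero $\phi\in C_c^\infty(\mathcal O)$ with $0\le\phi\le1$ and

$$C_0^2\iint\big(1-\phi(x)\phi(y)\big)\,dx\,dy\le\tfrac12e^{2\Lambda_{\mathcal O}}.$$

Proposition 5.2 and (5.5) imply

$$N(T+2)\le C_\phi e^{\Lambda_{\mathcal O}(T+2)}+\tfrac12e^{2\Lambda_{\mathcal O}}N(T).$$

By (5.4), $N$ is bounded on $]0,2]$. Induction then shows that $e^{-\Lambda_{\mathcal O}T}N(T)$ is bounded on $]0,\infty[$. The upper bound follows from (5.5) for $t>2$, and from (5.4) for $t\le2$. ∎

## 6. Appendix

*Proof of Lemma 2.2.* By the chain rule, it suffices to study $y\mapsto Y_t^y$. Let $c$ be a Lipschitz constant of $D$. Paths coincide after they meet, and reflection only brings them closer. Gronwall's lemma thus gives

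$$0\le Y_s^{y'}-Y_s^y\le(y'-y)e^{cs},\qquad y\le y'. \tag{6.1}$$

This bounds the difference quotients.

Fix $y\in\,]0,\ell[$ and put $S^y_s=y+\int_0^sD(t-r,Y_r^y)\,dr+B_s$. This process equals $Y^y$ up to time $\tau$. By Girsanov's theorem, its law on $[0,t]$ is equivalent to that of a Brownian motion started at $y$. Hence, almost surely, $\tau\ne t$, and $D(t-s,\cdot)$ is differentiable at $Y^y_s$ for almost every $s<\tau\wedge t$.

*Case 1: $\tau>t$.* By (6.1), paths started near $y$ are not reflected before time $t$. Their difference solves a linear equation, so

$$\frac{Y^{y'}_t-Y^y_t}{y'-y}=\exp\int_0^t\frac{D(t-s,Y_s^{y'})-D(t-s,Y_s^y)}{Y_s^{y'}-Y_s^y}\,ds.$$

Dominated convergence gives the stated derivative.

*Case 2: $\tau<t$.* Suppose that $Y^y_\tau=0$, the other endpoint being symmetric. Almost surely there is $s_0\in\,]\tau,t[$ such that $S^y_{s_0}<0$ and $Y^y<\ell$ on $[0,s_0]$. By (6.1), both properties persist for $y'$ near $y$, so $Y^{y'}$ also hits $0$ before $s_0$. When the upper of the two paths hits $0$, they meet, and they coincide afterwards. Thus $Y_t^{y'}=Y_t^y$ for all $y'$ near $y$, and the derivative is zero. ∎
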